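# Thinned Mean Field Langevin Dynamics in Linear Time with Dimension-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics (MFLD) minimizes entropy-regularized objectives over probability distributions using $N$ interacting particles, at a cost of order $N^2$ per iteration. Chen, Kanagawa, Briol, Oates and Mackey lowered this cost to $N^{3/2}$ by kernel thinning. Their guarantee needs a reproducing kernel assumption and contains an extra error of order $(\log N)^3/(N\alpha)$, where the log-Sobolev constant $\alpha$ can be exponentially small. We propose `ML-MFLD`, in which blocks of particles interact with random coresets of many different sizes. Its expected cost is $\mathcal O(N)$ per iteration, it needs no kernel assumption, and its particle error bound is that of the unthinned system. For step size $\gamma$ in dimension $d$, the discretization error falls from $\mathcal O(d\gamma)$ to $\tilde{\mathcal O}(\min\{\gamma,d\gamma^2\})$, so the whole bound can be made free of $d$. We also sharpen the guarantee for kernel thinning itself, prove lower bounds, and treat interactions of any order.

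## 1 Introduction

Training a wide two-layer network, quantizing a distribution, and computing a predictively-oriented posterior all lead to the minimizer $\pi$ of a functional

$$\mathscr F(\mu)=F_0(\mu)+\tfrac\zeta2\,\mathbb E_\mu\|x\|^2-\sigma\,\mathrm{Ent}(\mu),\qquad \mu\in\mathcal P_2(\mathbb R^d).$$

Here $\zeta,\sigma>0$, $\mathrm{Ent}$ is differential entropy, and $F_0$ is convex but nonlinear. The standard algorithm, `MFLD`, moves $N$ particles by noisy gradient descent. Every particle interacts with every other, which costs order $N^2$ per iteration.

Chen et al. [1] proposed `KT-MFLD`, where particles interact with one coreset of size $\sqrt N$ chosen by kernel thinning. For the joint law $\mu_T^{(N)}$ after $T$ iterations, their Theorem 3.3 reads

$$\frac\sigma N\mathrm{KL}\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)\le e^{-\bar\alpha\sigma\gamma T}C_{\mu_0}+\frac BN+\frac{\mathcal O(\gamma\sigma d+\gamma^2)}{\bar\alpha}+\frac{c_0(\log N)^3}{N\bar\alpha}.\tag{1}$$

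The first three terms are the bound of Nitanda et al. [2] for `MFLD`. The fourth is the price of thinning. As Chen et al. point out, it makes the required number of particles grow with the inverse of the log-Sobolev constant $\bar\alpha$, which does not happen for `MFLD`.

Our main result, Theorem 3.2, removes the fourth term and improves the third, for a scheme of linear cost. The table compares the guarantees. Its last two columns omit logarithms and treat all constants other than $d$ as fixed.

| Scheme | Cost per iteration | Particle error | Step-size error | Total cost for error $\varepsilon$ |
|---|---|---|---|---|
| `MFLD` [2] | $N^2$ | $B/N$ | $d\gamma$ | $d\,\varepsilon^{-3}$ |
| `KT-MFLD` [1] | $N^{3/2}$ | $B/N+c_0(\log N)^3/(N\bar\alpha)$ | $d\gamma$ | $d\,\varepsilon^{-5/2}$ |
| `ML-MFLD` | $N$ | $B/N$ | $\min\{\gamma,d\gamma^2\}$ | $\min\{\varepsilon^{-2},\sqrt d\,\varepsilon^{-3/2}\}$ |

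In fixed dimension, an entire run of `ML-MFLD` thus costs, up to logarithms, the same order as one iteration of `KT-MFLD`. Theorem 3.3 also improves (1) for the original update. For quadratic objectives and an unbiased coreset, the thinning error vanishes with the step size.

**Notations.** We write $\mathscr X=(x^{(1)},\dots,x^{(N)})\in\mathbb R^{Nd}$ for a configuration and $\mu_{\mathscr X}$ for its empirical measure. The symbols $\nabla_k$ and $\mathbf H_k$ denote the gradient and Hessian in the $k$-th argument. The relative Fisher information is $\mathrm{FI}(m\|\nu)=\int\|\nabla\log(m/\nu)\|^2\,\mathrm dm$, and $g=\mathcal N(0,\frac\sigma\zeta \mathrm{Id})$. The letter $c$ denotes a universal constant that may change between lines.

## 2 Background

We consider the class of objectives studied in [1]:

$$F_0(\mu)=\mathbb E_{u\sim\rho}\Big[R_1\Big(\int q_1(u,x)\,\mathrm d\mu(x)\Big)\Big]+\frac12\iint q_2(x,y)\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$

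The function $R_1$ is convex, and $q_2$ is a symmetric positive semi-definite kernel. The first term covers mean-field networks. The second covers maximum mean discrepancy (MMD) and kernel scoring rules. The first variation is

$$F_0'[\mu](x)=\mathbb E_u\Big[R_1'\Big(\int q_1(u,\cdot)\,\mathrm d\mu\Big)q_1(u,x)\Big]+\int q_2(x,\cdot)\,\mathrm d\mu .$$

**Mean-Field Langevin Dynamics.** Put $U(\mathscr X)=NF_0(\mu_{\mathscr X})$ and $V(\mathscr X)=U(\mathscr X)+\frac\zeta2\|\mathscr X\|^2$. The $i$-th component of $\nabla U$ is $\nabla F_0'[\mu_{\mathscr X}](x^{(i)})$. With fresh standard Gaussian vectors $\xi_t$, `MFLD` is the update

$$\mathscr X_{t+1}=\mathscr X_t-\gamma(G_t+\zeta\mathscr X_t)+\sqrt{2\sigma\gamma}\,\xi_t\tag{2}$$

with force $G_t=\nabla U(\mathscr X_t)$. Let $\Pi\propto e^{-V/\sigma}$ and $\mathscr F^{(N)}(m)=\int V\,\mathrm dm-\sigma\,\mathrm{Ent}(m)$. Up to an additive constant, $\mathscr F^{(N)}$ equals $\sigma\mathrm{KL}(\cdot\|\Pi)$. We use the following refinement of an inequality of Chen, Ren and Wang [3].

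**Proposition 2.1** (Lemma 2 of [2]). *Let $F_0$ be convex along mixtures, with $\nabla F_0'[\mu](x)$ bounded and Lipschitz in $(\mu,x)$, where measures carry the $W_2$ metric. Suppose that, whenever $\mathscr X$ and $\mathscr X'$ differ in one particle,*

$$F_0(\mu_{\mathscr X'})-F_0(\mu_{\mathscr X})-\int F_0'[\mu_{\mathscr X}]\,\mathrm d(\mu_{\mathscr X'}-\mu_{\mathscr X})\le B/N^2.\tag{3}$$

*Suppose also that every conditional law $\nu$ of one particle given the others under $\Pi$ satisfies*

$$\mathrm{KL}(\cdot\|\nu)\le \mathrm{FI}(\cdot\|\nu)/(2\alpha).\tag{4}$$

*Then, for all $m\in\mathcal P_2(\mathbb R^{Nd})$,*

$$\sigma\mathrm{KL}(m\|\pi^{\otimes N})\le\mathscr F^{(N)}(m)-N\mathscr F(\pi)\le B+\frac{\sigma}{2\alpha}\mathrm{FI}(m\|\Pi).$$

**Kernel Thinning.** `KT-MFLD` runs (2) with $G_t^{(i)}=\nabla F_0'[\nu_t](x_t^{(i)})$. Here $\nu_t$ is the empirical measure of a coreset obtained by the repeated halving algorithm of [4]. The analysis assumes that $q_1(u,\cdot)$ and $\nabla_1q_2(x,\cdot)$ are bounded in the reproducing kernel Hilbert space (RKHS) of a bounded kernel. `Random-MFLD` instead forms $\nu_t$ from $M$ independent uniform draws.

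**Other Interacting Particle Systems.** The random batch method [5] has linear cost. Huang, Jin and Li [6] prove a uniform-in-time relative entropy error $\mathcal O(\gamma^2+1/N)$ for it with pairwise forces. The virtual particle method [7] costs $\mathcal O(NT+T^2)$ and assumes that one particle gives an unbiased estimate of the force. Both rely on the force being linear in $\mu$, which fails for general $R_1$. Suzuki, Wu and Nitanda [8] analyze MFLD with a given unbiased stochastic gradient, with dimension-dependent bounds. Kook et al. [9] apply general-purpose samplers to $\Pi$, with iteration counts that grow with $Nd$.

**Related Techniques.** We build on several existing ideas.

- Removing bias by a randomized telescoping sum follows [10, 11].
- Evaluating the force at a random time, or at a perturbed point, appears in [12] and [13].
- Dimension-free rates for convex Lipschitz potentials were proved in [14, 15]. Exact integration of the Gaussian part is used in [15] and, beyond convexity, in [16].
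- The fact that Gaussian noise hides small centred gradient errors underlies [17, 18, 19].
- Our auxiliary process meets the algorithm at the last iteration, as in the shifted composition method [20]. It stores past errors, as the virtual iterates of [21] do.

The new algorithmic step is to share a coreset of size $2^\ell$ among at most $2^\ell$ particles. This gives an unbiased force at linear cost whose error is a sum of independent, small pieces.

## 3 Multilevel Thinned Mean Field Langevin Dynamics

Let $N\ge2$ and $J=\lceil\log_2N\rceil$. Given a configuration $\mathscr Y=(y^{(i)})_{i\le N}$, construct a random force $G(\mathscr Y)$ as follows. All draws are independent.

1. For each $i$, draw $j$ uniformly from $\{1,\dots,N\}$ and set $G^{(i)}=\nabla_1q_2(y^{(i)},y^{(j)})$.
2. For each level $\ell=0,\dots,J$, cut $\{1,\dots,N\}$ into $\lceil N2^{-\ell}\rceil$ blocks of size at most $2^\ell$. Activate each block with probability $w_\ell=2^{-\ell/4}$.
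3. For each active block, draw $u\sim\rho$ and a coreset of $2^\ell$ points, uniformly with replacement from all of $\mathscr Y$. Let $\bar q$ be the mean of $q_1(u,\cdot)$ over the coreset, or over all of $\mathscr Y$ if $\ell=J$. For $\ell\ge1$, let $\bar q^{\,-}$ be its mean over the first half of the coreset.
4. Put $\Delta=R_1'(\bar q)$ if $\ell=0$, and $\Delta=R_1'(\bar q)-R_1'(\bar q^{\,-})$ otherwise. Add $w_\ell^{-1}\Delta\,\nabla_2q_1(u,y^{(i)})$ to $G^{(i)}$ for every $i$ in the block.

Denote the Ornstein–Uhlenbeck (OU) transition by

$$\mathrm{OU}_r(\mathscr X;\xi)=e^{-\zeta r}\mathscr X+\sqrt{\tfrac\sigma\zeta(1-e^{-2\zeta r})}\;\xi .$$

One iteration of `ML-MFLD` draws $\theta_t$ uniformly from $[0,\gamma]$ and independent standard Gaussian vectors $\tilde\xi_t,\xi_t$. It sets $\mathscr Y_t=\mathrm{OU}_{\theta_t}(\mathscr X_t;\tilde\xi_t)$ and $G_t=G(\mathscr Y_t)$, and then

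$$\mathscr X_{t+1}=\mathrm{OU}_\gamma(\mathscr X_t;\xi_t)-\frac{1-e^{-\zeta\gamma}}{\zeta}\,G_t.\tag{5}$$

**Assumption 3.1** (Boundedness and smoothness). The functions $q_1(u,\cdot)$ and $q_2$ are twice differentiable. Uniformly in their arguments,

$$|q_1|,\ \|\nabla_2q_1\|,\ \|\mathbf H_2q_1\|_{\rm op}\le Q_1,\qquad |q_2|,\ \|\nabla_1q_2\|,\ \|\mathbf H_1q_2\|_{\rm op},\ \|\nabla_1\nabla_2q_2\|_{\rm op}\le Q_2 .$$

The derivative $R_1'$ is $L_R$-Lipschitz.

This is Assumption 3.1 of [1], with the bound on the mixed derivative made explicit. That bound is not listed in [1], but it is used there to prove that the vector field is Lipschitz. We make no RKHS assumption. The function $R_1$ may also depend on $u$, provided $|R_1'(0)|$ and $L_R$ are bounded uniformly. Define

$$B=2(L_RQ_1^2+Q_2),\qquad K=B+2|R_1'(0)|Q_1,\qquad L=K+\zeta .$$

Let $\alpha\in(0,\zeta/\sigma]$ be any constant satisfying (4). The constant $\bar\alpha$ in (1) is an estimate of this same quantity. By Lemma B.3 one may always take $\alpha=\frac\zeta\sigma e^{-K/\sigma}$.

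Throughout, the initial particles are i.i.d. from $\mu_0\in\mathcal P_2(\mathbb R^d)$, which has finite entropy and second moment $m_0$. Set

$$C_{\mu_0}=K+\sigma\mathrm{KL}(\mu_0\|g),\qquad D=\sigma d+\zeta m_0+\frac{K^2}\sigma,\qquad \Lambda=\frac L{\alpha\sigma}+\log\frac e{L\gamma}.$$

**Theorem 3.2** (Convergence of `ML-MFLD`). *Suppose Assumption 3.1 holds and $\gamma\le1/(2L)$. Then, for all $N\ge2$ and $T\ge1$,*

$$\frac\sigma N\mathrm{KL}\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)\le e^{-\alpha\sigma\gamma T}C_{\mu_0}+\frac BN+cK^2\Lambda\min\{\gamma,D\gamma^2\}.\tag{6}$$

*In expectation, an iteration uses at most $27N$ evaluations of $q_1$, $\nabla_2q_1$ and $\nabla_1q_2$. It also uses $\mathcal O(N)$ draws from $\rho$, evaluations of $R_1'$, and operations on vectors in $\mathbb R^d$.*

The proof is in Appendix B.1. To reach error $\varepsilon$, it suffices to take $N\ge3B/\varepsilon$, whatever the value of $\alpha$. If $\mu_0=g$, then $C_{\mu_0}=K$, and bounding the minimum by $\gamma$ leaves no dependence on $d$. For fixed $K,\sigma,\zeta$, the number of iterations is then $\tilde{\mathcal O}(\min\{\varepsilon^{-1},\sqrt{d/\varepsilon}\})$.

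Next we return to the update (2). The proof of (1) treats the whole force error as a bias. Separating bias from variance gives a better bound for any thinning rule.

**Theorem 3.3** (Convergence with an arbitrary coreset). *Suppose Assumption 3.1 holds and $\gamma\le1/(2L)$. Run (2) with $\xi_t$ independent of $G_t$ and of the past. Suppose that, for all $t$, the error $\omega_t=G_t-\nabla U(\mathscr X_t)$ satisfies*

$$\mathbb E\|\omega_t\|^2\le Nv_0,\qquad \mathbb E\big\|\mathbb E[\omega_t\mid\text{past}]\big\|^2\le N\beta_0^2 .$$

*Then, with $\delta_\gamma=L^2\big(\sigma d\gamma+(K^2+\zeta^2m_0)\gamma^2\big)$,*

$$\frac\sigma N\mathrm{KL}\big(\mu_T^{(N)}\|\pi^{\otimes N}\big)\le e^{-\alpha\sigma\gamma T}C_{\mu_0}+\frac BN+c\,\frac{\delta_\gamma+\beta_0^2}{\alpha\sigma}+c\Lambda\gamma v_0 .$$

**Remark 3.4** (Consequences for a single shared coreset).

1. *Kernel thinning.* Under the RKHS assumption, [1, Appendix B.2] gives $v_0=c_0(\log N)^3/N$. Symmetrize each halving step by a fair coin, which preserves its guarantee [4, Remark 3]. All particles are then retained with equal probability. Hence $\beta_0=0$ if $R_1'$ is affine, as for squared loss, MMD and kernel scores. The last term of (1) is replaced by $c\Lambda\gamma\,c_0(\log N)^3/N$, which vanishes as $\gamma\to0$.

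2. *Random thinning.* For affine $R_1'$, `Random-MFLD` has $\beta_0=0$ and, by Lemma B.3, $v_0=K^2/M$. Its thinning error is $\tilde{\mathcal O}(\gamma/M)$, compared with the order $1/M$ in the bound discussed in [1].

3. *General $R_1$.* Let $\nu^\ell$ be the empirical measure of $2^\ell$ uniform draws for $\ell<J$, and let $\nu^J=\mu_{\mathscr X_t}$. Pick $\ell\in\{1,\dots,J\}$ with probability $2^{-\ell}$ and use the field
$$\nabla F_0'[\nu^0]+2^\ell\big(\nabla F_0'[\nu^\ell]-\nabla F_0'[\nu^{\ell-1}]\big).$$
With the remaining probability, use $\nabla F_0'[\nu^0]$. Telescoping gives $\beta_0=0$, and Lemma B.3 gives $v_0\le cK^2J$. The expected coreset size is $\mathcal O(\log N)$. So the cost is $\mathcal O(N\log N)$ even in the accounting of [1], where particles may not share computations involving $u$.

The following examples show that the orders in these theorems are not artifacts of the proofs.

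**Proposition 3.5** (Lower bounds). *Let $\sigma=\zeta=1$, $\mu_0=g$ and $\gamma\le1$. Write $\mathcal E_T=N^{-1}\mathrm{KL}(\mu_T^{(N)}\|\pi^{\otimes N})$. Each objective below satisfies Assumption 3.1 with $Q_1,Q_2,L_R,|R_1'(0)|\le1$.*

*(a) For every $C$ there is $c'>0$ with the following property. For every sufficiently small $\gamma$, there are a dimension and an objective for which any update (5) with $\mathbb E\|G_t\|^2\le C^2N$ has $\mathcal E_T\ge c'\gamma$ for all $N,T$.*

*(b) There are an objective with $d=1$ and a universal $c'>0$ for which `Random-MFLD` has $\limsup_T\mathcal E_T\ge c'\gamma/M-1/(2N)$.*

*(c) For $F_0=0$, both `MFLD` and `KT-MFLD` have $\lim_T\mathcal E_T\ge d\gamma^2/16$.*

By (a), the dimension-free order in (6) is optimal for such updates up to the logarithm, even with exact forces. By (b), the term $\gamma v_0$ in Theorem 3.3 has the right order, and one shared uniform coreset of bounded size cannot give order $\gamma^2$. By (c), the original schemes admit no dimension-free bound.

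## 4 Conclusions, Limitations & Future Work

MFLD can be thinned to linear cost with no increase in its particle error bound and with a discretization error free of the dimension. Appendix A extends this to higher-order interactions.

The number of iterations still depends on $1/\alpha$. For non-affine $R_1'$, we remove the last term of (1) only after debiasing the force. Whether that term is needed for unmodified `KT-MFLD` remains open. We do not claim that the total cost is optimal among all algorithms, and we report no experiments.

# Supplementary Material

## A Thinned MFLD of General Functionals

Appendix A of [1] considers interactions of order $p$. It proposes thinning at cost $\mathcal O(N^{(p+1)/2})$ and leaves convergence open. After symmetrizing and absorbing the summation index into $u$, those functionals take the form

$$F_0(\mu)=\mathbb E_u\Big[R\Big(u,\int q(u,x_1,\dots,x_p)\,\mathrm d\mu^{\otimes p}\Big)\Big],$$

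with $q(u,\cdot)$ symmetric. Write $R'$ for the derivative in the second argument, and $\nabla q$ for the gradient in $x_1$. We change the construction of $G$ as follows.

- Start from $G=0$ in place of Step 1.
- Use levels $0,\dots,pJ$, with $w_\ell=2^{J-\ell}/(pJ)$ for $\ell>J$. These extra levels have one block each.
- Form each coreset from $2^\ell$ independent uniform $p$-tuples of points, and compute $\Delta$ using $q$ and $R'$. Use the exact mean over all $N^p$ tuples at level $pJ$ only.
- Replace $\nabla_2q_1(u,y^{(i)})$ by $p\nabla q(u,y^{(i)},z)$, where $z$ is a fresh uniform $(p-1)$-tuple.

**Theorem A.1.** *Suppose $F_0$ is convex along mixtures, $|q|\le Q$, $\|\nabla q\|\le Q$, and $\nabla q$ is $Q$-Lipschitz in each $x_k$. Suppose $|R'(u,0)|\le A$ and $R'(u,\cdot)$ is $L_R$-Lipschitz. Put $K=B=2p^2Q(A+2L_RQ)$, and define the other constants as in Section 3. For $\gamma\le1/(2L)$, the bound (6) holds with its last term replaced by*

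$$cp^2K^2\Lambda\Big(\min\{\gamma,D\gamma^2\}+\frac{\gamma(\log N)^2}{N}\Big).$$

*An iteration uses $\mathcal O(N)$ evaluations of $q$ and $\nabla q$ in expectation.*

## B Proofs

Write $a=\alpha\sigma$, so that $a\le\zeta\le L$, and let $I_t=[t\gamma,(t+1)\gamma)$. For a bounded centred random vector $\omega$ and an independent standard Brownian motion $W$, define

$$\mathcal V_\tau(\omega)=\mathbb E\,\big\|\mathbb E\big[\omega\mid(r\omega+W_r)_{r\le\tau}\big]\big\|^2 .$$

This is the part of the variance of $\omega$ that can be detected through Brownian noise by time $\tau$. It is nondecreasing in $\tau$ and at most $\mathbb E\|\omega\|^2$.

### B.1 Proof of Theorem 3.2

We use two propositions, proved in Appendices B.3 and B.4.

**Proposition B.1** (Multilevel force). *For fixed $\mathscr Y$, the error $\omega=G(\mathscr Y)-\nabla U(\mathscr Y)$ is bounded and centred, and*

$$\mathbb E\|\omega\|^2\le cK^2N,\qquad \mathcal V_\tau(\omega)\le cK^2N\min\{1,K^2\tau\}.$$

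*The cost of computing $G$ is as stated in Theorem 3.2.*

**Proposition B.2** (Descent with cancelling errors). *Let $\gamma\le1/(2L)$, and let $W$ be a Brownian motion for a filtration $(\mathcal F_s)$. Let $X$ and $e$ be progressively measurable, with $X_0\sim\mu_0^{\otimes N}$ and*

$$\mathrm dX_s=(-\nabla V(X_s)+e_s)\,\mathrm ds+\sqrt{2\sigma}\,\mathrm dW_s .\tag{7}$$

*Let $\mathcal P_t\subset\mathcal F_{t\gamma}$ be increasing $\sigma$-fields such that $(e_s)_{s<t\gamma}$ is $\mathcal P_t$-measurable. Put $b_t=\mathbb E[\gamma^{-1}\int_{I_t}e_s\,\mathrm ds\mid\mathcal P_t]$. If $\mathbb E\|e_s\|^2\le Nv$ and $\mathbb E\|b_t\|^2\le N\beta^2$ for all $s,t$, then*

$$\frac\sigma N\mathrm{KL}\big(\mathrm{Law}(X_{T\gamma})\|\pi^{\otimes N}\big)\le e^{-a\gamma T}C_{\mu_0}+\frac BN+\frac{2\beta^2}a+32\Lambda\gamma v .$$

**Step 1: interpolation.** Realize (5) as $\mathscr X_t=X_{t\gamma}$, where

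$$\mathrm dX_s=-(\zeta X_s+G_t)\,\mathrm ds+\sqrt{2\sigma}\,\mathrm d\tilde W_s,\qquad s\in I_t .$$

Let $\mathcal P_t$ be generated by $X_0$, the path of $\tilde W$ up to time $t\gamma$, and $(\mathscr Y_j,G_j)_{j<t}$. For $s\in I_t$, let $\mathcal F_s$ be generated by $\mathcal P_t$, $\mathscr Y_t$ and $(X_r)_{t\gamma\le r\le s}$. This is a filtration because $\mathcal F_s\subset\mathcal P_{t+1}$. During $I_t$, it sees $G_t$ only through the path of $X$.

Put $\omega_t=G_t-\nabla U(\mathscr Y_t)$ and $\hat\omega_s=\mathbb E[\omega_t\mid\mathcal F_s]$. Define $W$ by $W_0=0$ and

$$\sqrt{2\sigma}\,\mathrm dW_s=\sqrt{2\sigma}\,\mathrm d\tilde W_s-(\omega_t-\hat\omega_s)\,\mathrm ds .$$

Then (7) holds with

$$e_s=\nabla U(X_s)-\nabla U(\mathscr Y_t)-\hat\omega_s .$$

Equation (7) shows that $W$ is $\mathcal F$-adapted. Its increments are conditionally centred by the tower property, and it has the quadratic variation of $\tilde W$. By Lévy's characterization, it is an $\mathcal F$-Brownian motion.

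**Step 2: the bias.** Proposition B.1 and Lemma B.3 give $\|G_t\|_{L^2}\le cK\sqrt N$. On $I_t$, let $\hat X$ be the OU process started at $\mathscr X_t$ and driven by $\tilde W$. Then $\|X_s-\hat X_s\|\le\gamma\|G_t\|$. By the definition of $\mathscr Y_t$,

$$\mathbb E[\nabla U(\mathscr Y_t)\mid\mathcal P_t]=\frac1\gamma\int_{I_t}\mathbb E[\nabla U(\hat X_s)\mid\mathcal P_t]\,\mathrm ds .$$

Also $\mathbb E[\hat\omega_s\mid\mathcal P_t]=0$. Since $\nabla U$ is $K$-Lipschitz, $\|b_t\|_{L^2}\le K\gamma\|G_t\|_{L^2}$. We may therefore take $\beta=cK^2\gamma$.

**Step 3: the second moment.** Condition on $\mathcal P_t$ and $\mathscr Y_t$. Observing $X$ on $I_t$ is then equivalent to observing $r\omega_t-\sqrt{2\sigma}(\tilde W_{t\gamma+r}-\tilde W_{t\gamma})$. After division by $2\sigma$, this is the observation in the definition of $\mathcal V$, at time $r/(2\sigma)$. Hence

$$\mathbb E\|\hat\omega_s\|^2\le cK^2N\min\{1,K^2\gamma/\sigma\}.\tag{8}$$

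Solving the linear equation for $X$ gives

$$\zeta\|\mathscr X_t\|_{L^2}\le\sqrt N\big(\zeta\sqrt{m_0}+\sqrt{\sigma\zeta d}+cK\big).$$

Both $\hat X_s$ and $\mathscr Y_t$ are OU transitions from $\mathscr X_t$ of duration at most $\gamma$, with independent noises. Therefore

$$\|X_s-\mathscr Y_t\|_{L^2}\le\gamma\|G_t\|_{L^2}+\zeta\gamma\|\mathscr X_t\|_{L^2}+2\sqrt{N\sigma d\gamma}\le c\sqrt{ND\gamma}.$$

Here we used $\zeta\gamma\le1$, $K\gamma\le1$ and $K\le\sigma+K^2/\sigma\le D$. The map $\nabla U$ is $K$-Lipschitz and bounded in norm by $K\sqrt N/2$. Together with (8), this allows $v=cK^2\min\{1,D\gamma\}$.

**Step 4: conclusion.** Since $K\gamma\le\min\{1,D\gamma\}$ and $K/a\le\Lambda$, we have $\beta^2/a\le cK^2\Lambda\min\{\gamma,D\gamma^2\}$. Proposition B.2 now gives (6). ∎

### B.2 Proof of Theorem 3.3

Interpolate (2) on $I_t$ by $\mathrm dX_s=-(G_t+\zeta\mathscr X_t)\,\mathrm ds+\sqrt{2\sigma}\,\mathrm dW_s$. Let $\mathcal P_t$ be the history before $G_t$ is drawn, and let $\mathcal F_s$ also contain $G_t$ and $W$ up to time $s$. Then (7) holds with $e_s=\nabla V(X_s)-\nabla V(\mathscr X_t)-\omega_t$.

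We have $\|G_t\|_{L^2}\le\sqrt N(K+\sqrt{v_0})$. Unrolling (2) gives

$$\zeta\|\mathscr X_t\|_{L^2}\le\sqrt N\big(\zeta\sqrt{m_0}+\sqrt{2\sigma\zeta d}+K+\sqrt{v_0}\big).$$

Since $\nabla V$ is $L$-Lipschitz, it follows that

$$\mathbb E\|\nabla V(X_s)-\nabla V(\mathscr X_t)\|^2\le N\epsilon,\qquad \epsilon=c(\delta_\gamma+L^2\gamma^2v_0).$$

Apply Proposition B.2 with $\beta^2=2\beta_0^2+2\epsilon$ and $v=2v_0+2\epsilon$. The claim follows from $\Lambda\gamma\le2/a$ and $L^2\gamma^2/a\le\Lambda\gamma$. ∎

### B.3 Proof of Proposition B.1

**Mean.** Step 1 of the construction is unbiased for the $q_2$ term. Let $r_\ell(u)$ be the expectation of $R_1'(\bar q)$ at level $\ell$ given $u$, and put $r_{-1}=0$. Particle $i$ lies in one block per level, and that block contributes

$$\mathbb E_u\big[(r_\ell(u)-r_{\ell-1}(u))\nabla_2q_1(u,y^{(i)})\big]$$

in expectation. The sum telescopes, and $r_J(u)=R_1'(\int q_1(u,\cdot)\,\mathrm d\mu_{\mathscr Y})$. So $\mathbb E\omega=0$. The error is bounded because it is a finite sum of bounded terms.

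**One block.** A variable with values in $[-Q_1,Q_1]$ has variance at most $Q_1^2$ and fourth central moment at most $4Q_1^4$. The mean of $n$ independent copies therefore has fourth central moment at most

$$\frac{4n+3n(n-1)}{n^4}Q_1^4\le\frac{4Q_1^4}{n^2}.$$

Comparing $\bar q$ and $\bar q^{\,-}$ with the exact mean gives, for $\ell\ge1$,

$$Q_1\|\Delta\|_{L^4}\le(2+\sqrt2)L_RQ_1^2\,2^{-\ell/2}\le2K2^{-\ell/2}.\tag{9}$$

The final bound also holds for $\ell=0$, since then $Q_1|\Delta|\le K/2$.

Let $\Gamma\in\mathbb R^{Nd}$ be the contribution of one block at level $\ell$. It is zero unless the block is active, in which case $\|\Gamma\|\le w_\ell^{-1}2^{\ell/2}Q_1|\Delta|$. The factor $2^{\ell/2}$ from the block size cancels the factor $2^{-\ell/2}$ in (9), so

$$\mathbb E\|\Gamma\|^2\le4K^2w_\ell^{-1},\qquad \mathbb E\|\Gamma-\mathbb E\Gamma\|^4\le16\,\mathbb E\|\Gamma\|^4\le256K^4w_\ell^{-3}.$$

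**Summing the blocks.** Level $\ell$ has at most $2^{J-\ell}\le2N2^{-\ell}$ blocks. They are independent and act on disjoint coordinates. By Lemma B.4(i) and (ii), the centred contribution $\omega_\ell$ of the level satisfies

$$\mathbb E\|\omega_\ell\|^2\le cK^2N2^{-3\ell/4},\qquad \mathcal V_\tau(\omega_\ell)\le cK^4N\tau\,2^{-\ell/4}.$$

The error from Step 1 consists of $N$ independent components of norm at most $K$. It therefore obeys the same bounds as level $0$. Now sum the variances, and sum the quantities $\mathcal V_\tau^{1/2}$ using Lemma B.4(iii). Both series are geometric. With $\mathcal V_\tau(\omega)\le\mathbb E\|\omega\|^2$, this proves both estimates.

**Cost.** An active block needs at most $2\cdot2^\ell$ evaluations of $q_1$ and $\nabla_2q_1$. At level $J$, the values of $q_1$ on $\mathscr Y$ give both means. The expected total is at most $N+4N\sum_{\ell\ge0}2^{-\ell/4}\le27N$. There are at most $4N$ blocks, so the remaining work is also $\mathcal O(N)$ in expectation. ∎

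### B.4 Proof of Proposition B.2

We subtract from $X$ a process $H$ that stores the centred errors and releases them slowly, so that they have time to cancel.

For $s\in I_t$ put $n_s=e_s-b_t$, and write $\|f\|_t^2=\gamma^{-1}\int_{I_t}\mathbb E\|f_s\|^2\,\mathrm ds$. Then

$$\mathbb E\Big[\int_{I_t}n_s\,\mathrm ds\ \Big|\ \mathcal P_t\Big]=0,\qquad \|n\|_t^2=\|e\|_t^2-\mathbb E\|b_t\|^2\le Nv .$$

For $0\le t<T$, let $\eta_t=\max\{L\gamma,1/(T-t)\}$. Define a continuous adapted process by $H_0=0$ and

$$\dot H_s=-\frac{\eta_t}\gamma H_{t\gamma}+n_s\mathbf 1_{\{t<T-1\}},\qquad s\in I_t .$$

Since $\eta_{T-1}=1$, we have $H_{T\gamma}=0$.

**Size of $H$.** The vector $H_{t\gamma}$ is $\mathcal P_t$-measurable. So for $t\le T-2$ the cross term vanishes, and

$$\mathbb E\|H_{(t+1)\gamma}\|^2\le(1-\eta_t)^2\,\mathbb E\|H_{t\gamma}\|^2+\gamma^2Nv .$$

For these $t$ we have $\eta_t\le1/2$ and $1/\eta_{t+1}\ge1/\eta_t-1$. Hence

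$$\frac{2(1-\eta_t)^2}{\eta_t}+1\le\frac2{\eta_t}-2\le\frac2{\eta_{t+1}} .$$

By induction,

$$\mathbb E\|H_{t\gamma}\|^2\le2\gamma^2Nv/\eta_t,\qquad 0\le t<T.\tag{10}$$

**The auxiliary process.** The process $Z=X-H$ agrees with $X$ at times $0$ and $T\gamma$. It solves $\mathrm dZ_s=(-\nabla V(Z_s)+f_s)\,\mathrm ds+\sqrt{2\sigma}\,\mathrm dW_s$, where

$$f_s=\nabla V(Z_s)-\nabla V(X_s)+b_t+\frac{\eta_t}\gamma H_{t\gamma}+n_s\mathbf 1_{\{t=T-1\}} .$$

The first difference has norm at most $L\|H_s\|$, and

$$\|H\|_t\le\|H_{t\gamma}\|_{L^2}+\gamma\sqrt{Nv}\,\mathbf 1_{\{t<T-1\}} .$$

Using (10), $L\gamma\le\eta_t\le1$ and $\eta_{T-1}=1$, we obtain

$$\|f\|_t\le\sqrt N\beta+(2\sqrt2+1)\sqrt{Nv\eta_t},\qquad\text{so}\qquad \tfrac12\|f\|_t^2\le N(\beta^2+16v\eta_t).$$

**Conclusion.** Apply Lemma B.5 to $Z$. After division by $N$, its integral term is at most

$$\sum_{t<T}\gamma e^{-a\gamma(T-1-t)}(\beta^2+16v\eta_t).$$

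The weights $\gamma e^{-a\gamma(T-1-t)}$ sum to at most $2/a$. Also $\eta_t\le L\gamma+(T-t)^{-1}\mathbf 1_{\{T-t\le1/(L\gamma)\}}$. The sum is therefore at most

$$\frac{2\beta^2}a+16v\gamma\Big(\frac{2L}a+\log\frac e{L\gamma}\Big)\le\frac{2\beta^2}a+32\Lambda\gamma v .$$

The oscillation of $F_0$ is at most $K$ by Lemma B.3, so

$$N^{-1}\mathscr F^{(N)}(\mu_0^{\otimes N})-\mathscr F(\pi)\le K+\sigma\mathrm{KL}(\mu_0\|g)-\sigma\mathrm{KL}(\pi\|g)\le C_{\mu_0}.$$

The first inequality of Proposition 2.1 finishes the proof. ∎

### B.5 Proof of Proposition 3.5

**(a)** Take $q_2=0$, $R_1(y)=y$ and $q_1(x)=d^{-1}\sum_{j=1}^d\cos(\sqrt d\,x_j)$. Then $\pi$ is a product of densities proportional to $\exp(-z^2/2-\cos(\sqrt d\,z)/d)$. Expanding the exponential shows that $\cos(\sqrt d\,z)$ has mean $-1/(2d)+\mathcal O(d^{-2})$ under each factor.

For $k\ge0$, let $\psi_t(k)$ be the average of $|\mathbb Ee^{\mathrm ikz}-e^{-k^2/2}|$ over the $Nd$ coordinates $z$ of $\mathscr X_t$. Then $\psi_0=0$. The coordinates of $G_t$ have average absolute first moment at most $C/\sqrt d$. Since $\xi_t$ is fresh, (5) gives

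$$\psi_{t+1}(k)\le e^{-k^2(1-e^{-2\gamma})/2}\big(\psi_t(ke^{-\gamma})+Ck\gamma/\sqrt d\big).$$

Iterate, using $(1-e^{-2s})/2\ge0.4\min\{s,1\}$:

$$\psi_T(\sqrt d)\le C\gamma\sum_{n\ge1}e^{-(n-1)\gamma}e^{-d(1-e^{-2n\gamma})/2}\le\frac{C\gamma}{e^{0.4\gamma d}-1}+2Ce^{-0.4d}.$$

Choose $d=\lceil z_0/\gamma\rceil$, with $z_0=z_0(C)$ so large that the first term is at most $1/(8d)$. For small $\gamma$, the means of $\cos(\sqrt d\,z)$ under the algorithm and under $\pi$ then differ by at least $1/(4d)$ on average over coordinates.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's and Jensen's inequalities, $\mathcal E_T\ge\frac d2(4d)^{-2}=1/(32d)\ge c'\gamma$.

**(b)** Take $R_1=0$ and $q_2(x,y)=\sin x\sin y$, so that $\pi=g$. Let $A_t,S_t,C_t$ be the empirical means of $x,\sin x,\cos x$. Let $P_t=C_t^2\,\mathrm{Var}_{\mu_{\mathscr X_t}}(\sin)$. Averaging (2) over particles gives

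$$\begin{aligned}\mathbb EA_{t+1}^2&=\mathbb E\big((1-\gamma)A_t-\gamma S_tC_t\big)^2+\frac{\gamma^2}M\mathbb EP_t+\frac{2\gamma}N\\&\ge\mathbb EA_t^2-\gamma\,\mathbb E(3A_t^2+S_t^2)+\frac{\gamma^2}M\mathbb EP_t .\end{aligned}$$

Talagrand's inequality for the standard Gaussian states that $W_2^2\le2\mathrm{KL}$. For every $1$-Lipschitz $h$ it implies

$$\mathbb E\Big(\int h\,\mathrm d(\mu_{\mathscr X_t}-g)\Big)^2\le\epsilon_t:=4\mathcal E_t+2/N .$$

Apply this to $x$, $\sin$, $\cos$ and $\sin^2$. We get $\mathbb EA_t^2\le\epsilon_t$, $\mathbb ES_t^2\le\epsilon_t$ and $\mathbb EP_t\ge P_*-c\sqrt{\epsilon_t}$, where $P_*=(\mathbb E_g\cos)^2\,\mathrm{Var}_g(\sin)>0$.

We may assume $\epsilon=\limsup_t\epsilon_t$ is finite. Then $\mathbb EA_t^2$ is bounded, which forces $4\epsilon\ge\gamma(P_*-c\sqrt\epsilon)/M$. Either $\sqrt\epsilon\ge P_*/(2c)$ or $\epsilon\ge\gamma P_*/(8M)$. Both cases give the claim.

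**(c)** All coordinates are independent centred Gaussians whose variance tends to $r=(1-\gamma/2)^{-1}$. Hence $\mathcal E_T\to\frac d2(r-1-\log r)\ge d\gamma^2/16$. ∎

### B.6 Proof of Theorem A.1

We first check Lemma B.3(i)–(iii) for this class. Put $A'=A+L_RQ$ and $M_u(\mu)=\int q(u,\cdot)\,\mathrm d\mu^{\otimes p}$. Then

$$F_0'[\mu](x)=p\,\mathbb E_u\Big[R'(u,M_u(\mu))\int q(u,x,\cdot)\,\mathrm d\mu^{\otimes(p-1)}\Big].$$

This function and its gradient are bounded by $pA'Q$. The gradient is $pA'Q$-Lipschitz in $x$. In $\mu$, for $W_1$, its Lipschitz constant is at most $p^2L_RQ^2+p(p-1)A'Q$. All these constants are at most $K/2$.

Along the segment $\mu_{\mathscr X}+r(\delta_x-\delta_{x^{(i)}})$, $0\le r\le1/N$, the first two derivatives of $M_u$ are bounded by $2pQ$ and $4p(p-1)Q$. The derivative of $F_0$ along it is therefore $2K$-Lipschitz, which gives (3) with $B=K$. The oscillation bounds and (4) follow as in Lemma B.3. Consequently Proposition B.2 applies.

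The force is unbiased by the same telescoping. The bound $pQ\|\Delta\|_{L^4}\le2K2^{-\ell/2}$ follows as in (9), so levels $\ell\le J$ obey the estimates of Proposition B.1. An extra level has variance at most $4K^2N2^{-\ell}/w_\ell\le4K^2pJ$. Its expected cost is at most $2^{\ell+1}w_\ell\le4N/(pJ)$. There are fewer than $pJ$ such levels, so the total cost is $\mathcal O(N)$. By Lemma B.4(iii),

$$\mathbb E\|\omega\|^2\le cp^2K^2N,\qquad \mathcal V_\tau(\omega)\le cK^2N\min\{1,K^2\tau\}+cp^2K^2J^2 .$$

Appendix B.1 now goes through with $\beta=cpK^2\gamma$ and $v=cp^2K^2(\min\{1,D\gamma\}+J^2/N)$. ∎

### B.7 Auxiliary Lemmas

**Lemma B.3** (Regularity). *Under Assumption 3.1, $F_0$ is convex and the following hold.*

*(i) $|F_0'[\mu](x)|\le K/2$ and $\|\nabla F_0'[\mu](x)\|\le K/2$. The oscillation of $F_0$ is at most $K$.*

*(ii) $\|\nabla F_0'[\mu](x)-\nabla F_0'[\nu](y)\|\le\frac K2(\|x-y\|+W_1(\mu,\nu))$. In particular, $\nabla U$ is $K$-Lipschitz.*

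*(iii) Inequality (3) holds, and (4) holds with $\alpha=\frac\zeta\sigma e^{-K/\sigma}$.*

*(iv) If $\nu$ is the empirical measure of $M$ independent draws from $\mu$, then $\mathbb E\|\nabla F_0'[\nu](x)-\nabla F_0'[\mu](x)\|^2\le K^2/M$.*

*Proof.* Convexity follows from the convexity of $R_1$ and the positivity of $q_2$. On $[-Q_1,Q_1]$ we have $|R_1'|\le|R_1'(0)|+L_RQ_1$. This gives the pointwise bounds in (i) and the Lipschitz bound in $x$. Integrating $F_0'$ along a segment bounds the oscillation.

The functions $q_1(u,\cdot)$ and $\nabla_1q_2(x,\cdot)$ are Lipschitz with constants $Q_1$ and $Q_2$. So the Lipschitz constant in $\mu$ is at most $L_RQ_1^2+Q_2\le K/2$. Since $W_1(\mu_{\mathscr X},\mu_{\mathscr Y})\le N^{-1/2}\|\mathscr X-\mathscr Y\|$, (ii) follows.

The left side of (3) is at most $\frac{L_R}2(2Q_1/N)^2+2Q_2/N^2=B/N^2$. By (i), $U$ has oscillation at most $K$ in any one particle. Each conditional of $\Pi$ is therefore $g$ reweighted by a function whose logarithm has oscillation at most $K/\sigma$. The measure $g$ has log-Sobolev constant $\zeta/\sigma$. By the Holley–Stroock principle [22], the reweighting loses at most a factor $e^{K/\sigma}$. This proves (iii).

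For (iv), the $L^2$ errors of the two terms are at most $L_RQ_1^2/\sqrt M$ and $Q_2/\sqrt M$. ∎

**Lemma B.4** (Detectable variance). *Let $\omega$ be bounded and centred, and let $\omega_1,\dots,\omega_n$ be independent, bounded and centred.*

*(i) $\mathcal V_\tau(\omega)\le\tau\,\mathbb E\|\omega\|^4$.*

*(ii) If the $\omega_j$ are supported on disjoint sets of coordinates, then $\mathcal V_\tau(\sum_j\omega_j)=\sum_j\mathcal V_\tau(\omega_j)$.*

*(iii) In general, $\mathcal V_\tau(\sum_j\omega_j)^{1/2}\le\sum_j\mathcal V_\tau(\omega_j)^{1/2}$.*

*Proof.* Part (i) comes from the known formula for the derivative of the minimum mean-square error [23], which we recall. Let $O_r=r\omega+W_r$. The posterior of $\omega$ has density proportional to $\exp(\langle w,O_r\rangle-r\|w\|^2/2)$ with respect to its prior. The posterior mean is thus a smooth function of $(r,O_r)$, whose spatial Jacobian is the posterior covariance $\Sigma_r$. It is also a bounded martingale started at zero. Computing its quadratic variation by Itô's formula gives

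$$\mathcal V_\tau(\omega)=\int_0^\tau\mathbb E\,\mathrm{tr}(\Sigma_r^2)\,\mathrm dr\le\int_0^\tau\mathbb E(\mathrm{tr}\,\Sigma_r)^2\,\mathrm dr\le\tau\,\mathbb E\|\omega\|^4 .$$

In (ii), the pairs of signal and observation on different coordinate sets are independent, so the posterior factorizes.

For (iii), let $O$ be the observation of the sum. By Jensen's inequality,

$$\|\mathbb E[\omega_j\mid O]\|_{L^2}\le\|\mathbb E[\omega_j\mid O,(\omega_k)_{k\ne j}]\|_{L^2}=\mathcal V_\tau(\omega_j)^{1/2}.$$

Sum over $j$. ∎

**Lemma B.5** (Free energy under a perturbed drift). *Let*

$$\mathrm dZ_s=(-\nabla V(Z_s)+f_s)\,\mathrm ds+\sqrt{2\sigma}\,\mathrm dW_s,$$

*with $f$ progressively measurable and $\mathbb E\int_0^S\|f_s\|^2\,\mathrm ds<\infty$. Suppose $Z_0$ has finite second moment and finite entropy. Then $\Phi_s=\mathscr F^{(N)}(\mathrm{Law}(Z_s))-N\mathscr F(\pi)-B$ satisfies*

$$\Phi_S\le e^{-aS}\Phi_0+\frac12\int_0^Se^{-a(S-s)}\,\mathbb E\|f_s\|^2\,\mathrm ds .$$

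*Proof.* We use the Wasserstein chain rule [24, Corollary 2.4.10, Theorem 8.3.1, Sections 10.1.2 and 10.4] in the following form. Let $\nabla V$ be Lipschitz. Let a narrowly continuous curve $p_s\in\mathcal P_2$ solve $\partial_sp_s+\nabla\cdot(p_s\mathbf v_s)=0$, with $\int_0^S\|\mathbf v_s\|_{L^2(p_s)}^2\,\mathrm ds<\infty$ and $\sup_s\mathrm{FI}(p_s\|\Pi)<\infty$. Then $\mathrm{KL}(p_s\|\Pi)$ is absolutely continuous in $s$, with derivative $\int\langle\nabla\log(p_s/\Pi),\mathbf v_s\rangle\,\mathrm dp_s$ almost everywhere.

Let $p_s=\mathrm{Law}(Z_s)$. Its second moments are bounded on $[0,S]$ by Gronwall's inequality. Suppose first that $\sup_s\mathrm{FI}(p_s\|\Pi)<\infty$. By Itô's formula, $p_s$ solves the continuity equation with

$$\mathbf v_s(z)=\mathbb E[f_s\mid Z_s=z]-\sigma\nabla\log(p_s/\Pi)(z).$$

The chain rule, Young's inequality and Proposition 2.1 give

$$\dot\Phi_s\le-\frac{\sigma^2}2\mathrm{FI}(p_s\|\Pi)+\frac12\mathbb E\|f_s\|^2\le-a\Phi_s+\frac12\mathbb E\|f_s\|^2 ,$$

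which integrates to the claim.

In general, apply this to $Z_s+\epsilon\xi$, where $\xi$ is one standard Gaussian vector independent of everything else. This process solves an equation of the same form, with $f_s$ changed by at most $L\epsilon\|\xi\|$. Its Fisher information with respect to Lebesgue measure is at most $Nd/\epsilon^2$, so its relative Fisher information is bounded.

Now let $\epsilon\to0$. The integral term converges. At time $S$, use the lower semicontinuity of relative entropy. At time $0$, convolution does not decrease entropy, and $\mathbb EV(Z_0+\epsilon\xi)\to\mathbb EV(Z_0)$. ∎
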